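# The almost sure rate of convergence of an outer approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Blankenship–Falk outer approximation scheme solves a typical monotone variational inequality in $\mathbb R^n$, $n\ge3$, with infinitely many convex constraints satisfying Slater's condition. Let the operator be $F+\partial f-p$, where $F$ is monotone and locally Lipschitz, and $f$ is convex and finite near the feasible set. Consider bounded runs in which each added constraint has at least a fixed fraction of the largest violation. For almost every $p$ for which the problem is solvable, all but $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^b)$ iterates of every such run lie within $\varepsilon$ of the solution, for each $b>(n-2)/(2n-2)$. This exponent is exact: there is a constraint system on which, for almost every linear objective in an open set, some run violates the bound with $b=(n-2)/(2n-2)$. For an arbitrary maximal monotone operator whose domain contains the feasible set in its interior, the bound holds for $b>1$, and for $b=0$ if the data are semialgebraic. The main tool is a Hardy inequality for almost monotone sets.

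**Mathematical subject classification:** 47H05, 90C34, 47J20, 65K15.

**Key words:** maximal monotone operators, outer approximation, semi-infinite programs, rate of convergence, Hardy inequality.

## 1 Introduction

For a maximal monotone operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ and a nonempty closed convex set $\Omega$, the problem $VIP(T,\Omega)$ asks for $x^*\in\Omega$ and $u^*\in T(x^*)$ such that
$$\langle u^*,x-x^*\rangle\ge0\qquad\forall x\in\Omega. \tag{1.1}$$
We are interested in possibly unbounded feasible sets of the form
$$\Omega=\{x\in\mathbb R^n\mid g(x,y)\le0\ \ \forall y\in Y\}, \tag{1.2}$$
where $Y$ is a compact subset of a Euclidean space and $g$ is continuous, and convex in $x$.

The methods of Kelley [10] and of Blankenship and Falk [2] solve a relaxation with finitely many constraints, add a most violated constraint, and repeat. Burachik and Lopes [5] carried this scheme over to (1.1) with unbounded $\Omega$. They showed that its accumulation points are solutions when $T$ is paramonotone and pseudomonotone, and they observed that the whole sequence need not converge. See [6] for a version in Banach spaces.

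Much less is known about speed. A packing argument bounds by $O(\varepsilon^{-n})$ the number of iterates of a bounded run with violation above $\varepsilon$ [13], and Kelley's method can take a number of steps exponential in $n$ [14]. Linear rates have been obtained under regularity hypotheses. For instance, Flinth, de Gournay and Weiss [9] prove one for smooth, nondegenerate problems when all violated local maximizers are added. Seidel and Küfer [16] show that the scheme may be no faster than bisection even on smooth data, and they modify it to obtain a quadratic rate.

Our aim is to find the rate of the unmodified scheme on a typical problem, without any regularity of the constraints. We replace $T$ by $T-p$ and ask what holds for Lebesgue almost every $p\in\mathbb R^n$. This point of view is familiar from generic optimality conditions [3] and smoothed analysis [17]. The analysis applies to the following general scheme, in which $\theta>0$ is fixed.

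**Algorithm.**

*Step 0.* Take a closed convex set $\Omega^1\supseteq\Omega$ and set $k=1$.

*Step 1.* Find a solution $x^k$ of $VIP(T-p,\Omega^k)$. Stop if $x^k\in\Omega$. Otherwise take a closed convex set $\Omega^{k+1}$ with
$$\Omega\subseteq\Omega^{k+1}\subseteq\Omega^k,\qquad \operatorname{dist}(x^k,\Omega^{k+1})\ge\theta\operatorname{dist}(x^k,\Omega), \tag{1.3}$$
increase $k$ and repeat.

An infinite sequence produced in this way, for some $\theta>0$, is called a *deep run*. When the solution $x^*$ is unique, we put
$$N(\varepsilon):=\#\{k\mid \|x^k-x^*\|>\varepsilon\}.$$
We also write
$$L_b(\varepsilon):=\log\frac1\varepsilon\Big(\log\log\frac1\varepsilon\Big)^b,\qquad \beta:=\frac{n-2}{2n-2}.$$

Suppose that $n\ge3$ and $\Omega\subset\operatorname{int}D(T)$. We prove that for almost every $p$ for which the problem is solvable, every deep run satisfies $N(\varepsilon)=O(L_b(\varepsilon))$ in each of these cases:

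- $b>1$, for every maximal monotone $T$;
- $b>\beta$, if $T$ is the sum of a locally Lipschitz monotone map and a convex subdifferential;
- $b=0$, if $T$ and $\Omega$ are semialgebraic.

We then show that $\beta$ is the exact exponent in the second class, already for linear objectives. Thus linear convergence of all deep runs is not an almost sure property, and it fails by a power of the iterated logarithm that depends only on the dimension.

Section 2 collects the tools, including the Hardy inequality. Section 3 states the semi-infinite scheme and proves the upper bounds. Section 4 proves the lower bound.

## 2 Theoretical preliminaries

We write $B$ for the closed unit ball, $N_C$ for the normal cone operator of $C$, and $d(x):=\operatorname{dist}(x,\Omega)$. We use John's theorem in this form: every convex body $E\subset\mathbb R^n$ satisfies $v+J\subset E\subset v+nJ$ for some point $v$ and some ellipsoid $J$ centered at $0$.

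### 2.1 Maximal monotone operators

Let $A$ be maximal monotone on $\mathbb R^n$. The following facts can be found in [15, Chapter 12]. The second is due to Mignot [12].

- $(M_1)$ The set $D(A)\setminus\operatorname{int}D(A)$ is null, and $A$ is bounded on compact subsets of $\operatorname{int}D(A)$. The set $A(x)$ is nonempty and bounded if and only if $x\in\operatorname{int}D(A)$.
- $(M_2)$ At almost every $x\in\operatorname{int}D(A)$, the set $A(x)$ is a singleton $\{v\}$, and there is $\lambda$ such that $\|v'-v\|\le\lambda\|x'-x\|$ for all $x'$ near $x$ and all $v'\in A(x')$.
- $(M_3)$ If a closed convex set $C$ meets $\operatorname{int}D(A)$, then $A+N_C$ is maximal monotone. It is onto if $C$ is also bounded.

### 2.2 A Hardy inequality for almost monotone sets

**Definition 2.1.** A set $S\subset\mathbb R^n\times\mathbb R^n$ is *$\delta$-monotone* if $\langle x-x',p-p'\rangle\ge-\delta$ for all $(x,p),(x',p')\in S$. Its sections are $S_p:=\{x\mid(x,p)\in S\}$.

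We show that integration over the sections is bounded on $L^2$, with a gain when only points near the boundary of each section are used. For the planar set $\{x\ge0\ge p,\ |xp|\le1\}$, this boundedness is Hardy's inequality. For the product of a symmetric convex body and its polar, it is the Blaschke–Santaló inequality up to a constant.

**Lemma 2.2.** *Let $S\subset\mathbb R\times\mathbb R$ be compact and $\delta$-monotone. Let $\ell(p)$ be the diameter of $S_p$, or $0$ if $S_p$ is empty. For $1<\kappa<2$ and Borel $\Phi\ge0$,*
$$\int\Big(\ell(p)^{2/\kappa-1}\int_{S_p}\Phi\Big)^\kappa dp\le C_\kappa\,\delta\int\Phi^\kappa .$$

**Proof.** Let $I(p)$ be the convex hull of $S_p$. Let $Z_x$ be the set of $p$ such that $\ell(p)>0$ and $x$ lies in the middle third of $I(p)$. For $p<p'$ in $Z_x$, apply $\delta$-monotonicity to the right endpoint of $I(p)$ and the left endpoint of $I(p')$. This gives
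$$(p'-p)(\ell(p)+\ell(p'))\le3\delta.$$
Hence $\ell(p)\operatorname{vol}Z_x\le6\delta$ for each $p\in Z_x$, and so $\int_{Z_x}\ell\le6\delta$.

The mean of $\Phi$ on $I(p)$ is at most $\mathcal M\Phi(x)$ for every $x\in I(p)$, where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator. Averaging over the middle third, we bound the left side of the assertion by
$$3\int(\mathcal M\Phi(x))^\kappa\int_{Z_x}\ell(p)\,dp\,dx\le18\,\delta\int(\mathcal M\Phi)^\kappa .$$
The maximal theorem completes the proof. $\square$

To pass to $\mathbb R^n$ we work one coordinate at a time, as in Knothe's construction [11]. The essential point is to order the coordinates of $x$ and of $p$ in opposite ways.

**Proposition 2.3.** *Let $S\subset\mathbb R^n\times\mathbb R^n$ be compact and $\delta$-monotone, with convex sections $S_p$. There are Borel sets $S(s)\subset S$, $0<s\le1$, with $S(1)=S$ and the following properties.*

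(i) *If $x\in S_p$ and some affine function $\phi\ge0$ on $S_p$ satisfies $\max_{S_p}\phi>0$ and $\phi(x)\le s\max_{S_p}\phi$, then $(x,p)\in S(s)$.*

(ii) *For $0<\gamma<1$ and Borel $\Phi\ge0$,*
$$\int\Big(\int_{S(s)_p}\Phi\Big)^2dp\le C_{n,\gamma}\,\delta^n s^\gamma\int\Phi^2. \tag{2.1}$$

**Proof.** Write $x_{<j}=(x_1,\dots,x_{j-1})$, and similarly for other ranges of indices. For $(x,p)\in S$, consider the interval
$$I_j:=\{x'_j\mid x'\in S_p,\ x'_{<j}=x_{<j}\}.$$
Let $\tau_j$ be the distance from $x_j$ to the nearer endpoint of $I_j$, divided by the length $|I_j|$. Put $\tau_j=0$ if $|I_j|=0$. The endpoints are semicontinuous in $(x,p)$, so
$$S(s):=\{(x,p)\in S\mid\tau_1\cdots\tau_n\le s\}$$
is a Borel set, and $S(1)=S$.

(i) Let $\phi_j$ be the maximum of $\phi$ on $\{x'\in S_p\mid x'_{\le j}=x_{\le j}\}$. As a function of $x_j\in I_j$, it is concave and nonnegative, with maximum $\phi_{j-1}$. Hence $\phi_j\ge\tau_j\phi_{j-1}$. It follows that $\phi(x)\ge\tau_1\cdots\tau_n\max_{S_p}\phi$, which proves (i).

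(ii) Choose $\kappa\in(1,2)$ and $a\in(0,1)$ with $a(2-\kappa)=\gamma$. Let $S^j$ be the projection of $S$ onto the coordinates $(x_{\le j},p_{\ge j})$.

If two points of $S$ have the same $x_{<j}$ and the same $p_{>j}$, then
$$\langle x-x',p-p'\rangle=(x_j-x_j')(p_j-p_j').$$
So the slice of $S^j$ at fixed $(x_{<j},p_{>j})$ is a compact $\delta$-monotone subset of the plane. Let $\ell_j(x_{<j},p_{\ge j})$ be the diameter of its section at $p_j$, and define
$$(H_j\Psi)(x_{<j},p_{\ge j}):=\ell_j^{2/\kappa-1}\int 1_{S^j}\,\Psi(x_{\le j},p_{>j})\,dx_j .$$
Lemma 2.2 and Fubini's theorem give $\int(H_j\Psi)^\kappa\le C_\kappa\delta\int\Psi^\kappa$. Apply $H_1\cdots H_n$ to $\Phi^{2/\kappa}$ and use $1_S\le\prod_j1_{S^j}$. With $\ell:=\ell_1\cdots\ell_n$, we obtain
$$\int\Big(\int_{S_p}\ell^{2/\kappa-1}\Phi^{2/\kappa}dx\Big)^\kappa dp\le(C_\kappa\delta)^n\int\Phi^2. \tag{2.2}$$

Only interior points of $S_p$ contribute to (2.1), and there $\ell_j\ge|I_j|>0$. Integrating successively in $x_n,\dots,x_1$ gives
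$$\int_{S(s)_p}\frac{dx}{\ell}\le s^a\int_{S_p}\prod_j\frac{\tau_j^{-a}}{|I_j|}\,dx\le s^a\Big(\int_0^1\min(t,1-t)^{-a}dt\Big)^n. \tag{2.3}$$
Finally, Hölder's inequality yields
$$\Big(\int_{S(s)_p}\Phi\Big)^2\le\Big(\int_{S_p}\ell^{2/\kappa-1}\Phi^{2/\kappa}\Big)^\kappa\Big(\int_{S(s)_p}\ell^{-1}\Big)^{2-\kappa}.$$
Together with (2.2) and (2.3), this proves (2.1). $\square$

### 2.3 Two lemmas from convex analysis

For a closed proper convex function $\psi$, put $\Delta(x,q):=\psi(x)+\psi^*(q)-\langle x,q\rangle\ge0$. Then $\partial_\delta\psi(x)=\{q\mid\Delta(x,q)\le\delta\}$. The set $\{\Delta\le\delta\}$ is $2\delta$-monotone, because
$$\langle x-x',q-q'\rangle=\Delta(x,q')+\Delta(x',q)-\Delta(x,q)-\Delta(x',q').$$

**Lemma 2.4.** *Suppose that $\operatorname{dom}\psi$ is bounded, $x$ is an interior point of it, and $\delta>0$. Put*
$$E:=\partial_\delta\psi(x),\qquad V:=\{v\mid\langle v,q-q'\rangle\le\delta\ \ \forall q,q'\in E\}.$$
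*Then $\Delta\le3\delta$ on $(x+V)\times E$, and $\operatorname{vol}V\operatorname{vol}E\ge c_n\delta^n$ with $c_n>0$.*

**Proof.** The set $E$ is a convex body. If $J$ is the ellipsoid in John's theorem and $J^\circ$ is its polar, then $V\supset\frac{\delta}{2n}J^\circ$. This gives the volume bound.

Take $q_0\in\partial\psi(x)$ and $v\in V$. For any $w$, convexity of $\Delta(x,\cdot)$ shows that $q_0+\frac{\delta}{\delta+\Delta(x,w)}(w-q_0)\in E$. Thus $\langle v,w-q_0\rangle\le\delta+\Delta(x,w)$, and
$$\psi(x+v)=\psi(x)+\sup_w\{\langle v,w\rangle-\Delta(x,w)\}\le\psi(x)+\langle v,q_0\rangle+\delta .$$
For $q\in E$ we conclude that $\Delta(x+v,q)\le\Delta(x,q)+\langle v,q_0-q\rangle+\delta\le3\delta$. $\square$

The next proof uses Dudley's device [7] of adding to each point its unit normal.

**Lemma 2.5.** *Let $m\ge2$ and $0<\theta\le1\le\Lambda$. Suppose that $x_k,\nu_k\in\mathbb R^m$, $1\le k\le N$, satisfy*
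$$-1\le\langle\nu_k,x_k-x_j\rangle\le\Lambda\quad\forall k,j,\qquad\langle\nu_k,x_k-x_j\rangle\ge\theta\quad\forall j>k.$$
*Then $N\le C_{m,\theta}\Lambda^{(m-1)/2}$.*

**Proof.** Assume $N\ge2$ and work in the affine hull of $X:=\operatorname{conv}\{x_k\}$. After an affine change of the points and the dual change of the $\nu_k$, we have $B\subset X\subset mB$. Then $\|\nu_k\|\le\Lambda$. The points with $\|\nu_k\|\le1$ are $\theta$-separated, so there are at most $C$ of them.

Fix $r=2^{-i}$, $i\ge0$, and consider the indices with $r^{-2}<\|\nu_k\|\le4r^{-2}$. Put $\omega_k=\nu_k/\|\nu_k\|$. Then
$$\langle\omega_k,x_k-z\rangle\ge-r^2\quad\forall z\in X,\qquad\langle\omega_k,x_k-x_j\rangle\ge\theta r^2/4\quad\forall j>k. \tag{2.4}$$
Hence $x_k+\omega_k$ lies in the shell $\{w\mid1-r^2\le\operatorname{dist}(w,X)\le1\}$. By Steiner's formula, the $r$-neighborhood of this shell has volume at most $Cr$. So the shell is covered by $Cr^{1-m}$ balls of diameter $r$.

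For two indices belonging to the same ball, (2.4) gives $\langle\omega_k-\omega_j,x_k-x_j\rangle\ge-2r^2$. Therefore $\|x_k-x_j\|^2+\|\omega_k-\omega_j\|^2\le5r^2$. Split the indices of this ball into $C_{m,\theta}$ groups in which $\|\omega_k-\omega_j\|\le\theta r/24$.

Fix a normal $\omega$ of one group. Within the group, replacing $\omega_k$ by $\omega$ changes $\langle\omega_k,x_k-x_j\rangle$ by at most $\theta r^2/8$. By (2.4), the numbers $\langle\omega,x_k\rangle$ then decrease by at least $\theta r^2/8$ at each step and by at most $2r^2$ in total. So a group has at most $1+16/\theta$ members. Summing $Cr^{1-m}$ over the values of $r$ with $r^{-2}\le\Lambda$ proves the lemma. $\square$

### 2.4 Assumptions

From now on $n\ge3$, and the following condition is in force.

- $(H_0)$ $T$ is maximal monotone, and $\Omega\subset\operatorname{int}D(T)$ is nonempty, closed and convex.

The sharp bound requires one more condition.

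- $(H_1)$ $T=F+\partial f$, where $F:\mathbb R^n\to\mathbb R^n$ is monotone and locally Lipschitz, and $f$ is closed, proper and convex.

Condition $(H_1)$ covers nonsmooth convex minimization. It also covers smooth saddle-point operators, which usually are not paramonotone.

Let $P$ be the interior of the range of $T+N_\Omega$. By $(M_1)$ and $(M_3)$, we have $p\in P$ exactly when the solution set of $VIP(T-p,\Omega)$ is nonempty and bounded. If this holds for $p=0$, as is assumed in [5], it therefore holds for all small $p$.

We call $p\in P$ *regular* if $(T+N_\Omega)^{-1}$ has the property in $(M_2)$ at $p$ and $T^{-1}(p)$ has at most one element. By $(M_1)$ and $(M_2)$, almost every $p$ for which $VIP(T-p,\Omega)$ is solvable is regular.

## 3 Outer approximation algorithm

For $\Omega$ as in (1.2), put $G(x):=\max_{y\in Y}g(x,y)$ and fix $\mu\in(0,1]$.

**Outer Approximation Scheme (OAS)**

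*Step 0.* Choose a finite set $Y^1\subset Y$. Put $\Omega^1:=\{x\mid g(x,y)\le0\ \forall y\in Y^1\}$ and $k=1$.

*Step 1.* Find a solution $x^k$ of $VIP(T-p,\Omega^k)$. Stop if $G(x^k)\le0$.

*Step 2.* Find $y^{k+1}\in Y$ with $g(x^k,y^{k+1})\ge\mu G(x^k)$.

*Step 3.* Obtain $\Omega^{k+1}$ from $\Omega^k$ by adding the constraint $g(\cdot,y^{k+1})\le0$, or a subgradient linearization of it at $x^k$. Increase $k$ and go to Step 1.

**Remark 3.1.** This is the scheme of [2, 5], with a relative tolerance in Step 2 and with the option of linearizing suggested in [5]. Suppose that Slater's condition holds, that is, $G(\bar x)<0$ for some $\bar x$. Then every bounded infinite run of (OAS) is deep.

Indeed, convexity gives $d(x^k)\le G(x^k)\|x^k-\bar x\|/|G(\bar x)|$. The subgradients of the functions $g(\cdot,y)$ at the iterates are bounded by some constant $L$, so $\operatorname{dist}(x^k,\Omega^{k+1})\ge\mu G(x^k)/L$. These two estimates imply (1.3).

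The first lemma shows in particular that a suitable initialization guarantees boundedness. It does not rely on the boundedness argument of [5].

**Lemma 3.2.** *Let $p\in P$.*

(i) *If $\Omega$ is given by (1.2), there is a finite $Y_0\subset Y$ such that, whenever $Y^1\supset Y_0$, all subproblems of (OAS) are solvable and the iterates are bounded.*

(ii) *Every deep run is bounded and satisfies $d(x^k)\to0$.*

(iii) *If $p$ is regular, with solution $x^*$, then every iterate of a deep run satisfies $\|x^k-x^*\|\le C_p\big(d(x^k)^{1/2}+d(x^k)\big)$.*

**Proof.** By $(M_1)$ there are $\sigma,M>0$ such that for every $w\in p+\sigma B$ we can choose $z_w\in\Omega$ and $u_w\in T(z_w)$ with
$$w-u_w\in N_\Omega(z_w),\qquad\|z_w\|\le M,\qquad\|w-u_w\|\le M.$$
Consider the convex set
$$Z:=\{x\mid\langle u_w-p,z_w-x\rangle\ge0\ \ \forall w\in p+\sigma B\}.$$
By monotonicity, $Z$ contains every solution of $VIP(T-p,D)$ whenever $D$ contains all the $z_w$. In particular it contains $z_p$ and all iterates. For $x\in Z$,
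$$\langle w-p,x-z_w\rangle\le\langle w-u_w,x-z_w\rangle\le Md(x). \tag{3.1}$$
Taking $w=p+\sigma x/\|x\|$ gives
$$\|x\|\le M+Md(x)/\sigma. \tag{3.2}$$

(i) By compactness, there is a finite $Y_0$ whose constraints exclude all $x$ with $\|x\|\le M+2$ and $d(x)\ge\sigma/M$. Suppose that $Y^1\supset Y_0$. The convex set $Z\cap\Omega^k$ contains $z_p$ and, by (3.2), has no point with norm in $(M+1,M+2]$. So it lies in $(M+1)B$.

By $(M_3)$, the problem on $\Omega^k\cap(M+2)B$ has a solution. This solution belongs to $Z\cap\Omega^k$, so the ball constraint is inactive and it solves the problem on $\Omega^k$.

(ii) By (3.2), there is $c>0$ such that $d(x^k)\ge c\|x^k-z_p\|$ whenever $\|x^k\|$ is large. If the run were unbounded, we could find $k<j$ with $\|x^k\|$ large, $\|x^j-z_p\|\ge\|x^k-z_p\|$, and the unit directions of $x^k-z_p$ and $x^j-z_p$ less than $c\theta$ apart. The segment $[z_p,x^j]$ lies in $\Omega^{k+1}$ and would pass at distance less than $\theta d(x^k)$ from $x^k$. This contradicts (1.3).

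So the run is bounded. The iterates with $d(x^k)>h$ are $\theta h$-separated, hence finite in number for each $h>0$.

(iii) After decreasing $\sigma$, we have $\|z_w-x^*\|\le\lambda\|w-p\|$. In (3.1), take $x=x^k$ and $w=p+s(x^k-x^*)/\|x^k-x^*\|$. This gives $\|x^k-x^*\|\le\lambda s+Md(x^k)/s$. Now choose $s=\min(\sigma,d(x^k)^{1/2})$. $\square$

It remains to count the iterates at a given distance from $\Omega$. We isolate the properties that will be used.

**Definition 3.3.** Fix an integer $R\ge1$. A *$(p,h)$-chain* is a finite sequence of points $x_k$ and unit vectors $\nu_k$ with the following properties.

- $(C_1)$ $\|x_k\|\le R$ and $d(x_k)\le2h$. Some $u_k\in T(x_k)$ satisfies $\|u_k-p\|\le R$ and $\langle u_k-p,z-x_k\rangle\ge0$ for all $z\in\Omega$.
- $(C_2)$ $\langle\nu_k,x_k-z\rangle\ge h/R$ for all $z\in\Omega\cup\{x_j\mid j>k\}$.
- $(C_3)$ The set of points has diameter at most $R\sqrt h$ and lies in a slab of width $2h$.

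Let $\Gamma_h(p)$ be the largest length of such a chain.

The points of a chain are $h/R$-separated, so $\Gamma_h$ is finite. It is upper semicontinuous because the graph of $T$ is closed. For small $h$, $T$ is uniformly bounded on
$$X:=\{x\mid\|x\|\le R,\ d(x)\le2h\},$$
so $\Gamma_h$ vanishes outside a fixed ball.

**Lemma 3.4.** *Let $p$ be regular and $\theta>0$. There is $R$ such that, for all small $h$, a deep run with parameter $\theta$ has at most $\Gamma_h(p)+1$ iterates with $h<d(x^k)\le2h$.*

**Proof.** Let $u^k\in T(x^k)$ certify that $x^k$ solves its subproblem. The iterates are distinct, so $u^k=p$ for at most one $k$. Discard that iterate and take any finite collection of the others with $h<d(x^k)\le2h$.

Lemma 3.2(iii) and the boundedness of $T$ near $x^*$ give $(C_1)$ and the diameter bound for large $R$. Let $\nu_k$ be the unit vector pointing to $x^k$ from its projection on $\Omega^{k+1}$. Then (1.3) gives $(C_2)$ for $R\ge1/\theta$.

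Let $j$ be the last index in the collection. Since $x^j\in\Omega^k$, monotonicity gives
$$0\le\langle p-u^k,x^k-x^j\rangle\le\langle p-u^j,x^k-x^j\rangle\le2h\|p-u^j\|.$$
The last inequality holds because $d(x^k)\le2h$ and $\langle p-u^j,z-x^j\rangle\le0$ on $\Omega$. As $u^j\ne p$, this is the slab condition. $\square$

In the next two propositions, $R$ is fixed and $h$ is sufficiently small. Constants may depend on $R$, on the data and on the stated exponent, but not on $h$, $p$ or $t$. The first proposition is the central estimate.

**Proposition 3.5.** *If $(H_1)$ holds and $0<a<1/\beta$, then*
$$\operatorname{vol}\{p\mid\Gamma_h(p)>t\}\le Ct^{-a}\qquad\forall t\ge1.$$

**Proof.** *Step 1: local convex models.* Take a grid of cubes of diameter $\sqrt h$, and keep those that meet $X$. For the cube with center $\xi$, define
$$\psi(x):=\langle F(\xi),x\rangle+f(x)+(R+1)d(x)\quad\text{on }\xi+3\sqrt hB,$$
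and $\psi:=+\infty$ elsewhere. These balls lie in a fixed compact subset of $\operatorname{int}\operatorname{dom}f$. Let $L$ be a Lipschitz constant for $F$ and $f$ on that set. Put
$$\delta:=(2R+2+4L)h,\qquad S:=\{(x,q)\mid\|x-\xi\|\le2\sqrt h,\ q\in\partial_{3\delta}\psi(x)\}.$$
The set $S$ is compact and $6\delta$-monotone, and its sections in both variables are convex. Its projection $Q_\xi$ on the second factor lies in a fixed ball.

Let $\Phi(x):=\operatorname{vol}\{q\mid(x,q)\in S\}$. Apply (2.1) to $1_{Q_\xi}$, with $s=1$ and the two variables interchanged. This gives
$$\int\Phi^2\le C\delta^n\operatorname{vol}Q_\xi. \tag{3.3}$$

*Step 2: summation over the cubes.* We claim that
$$\sum_\xi\operatorname{vol}Q_\xi\le C. \tag{3.4}$$
For $(x,q)\in S$, the Brøndsted–Rockafellar theorem [4] provides $x'$ and $q'\in\partial\psi(x')$ with $\|x'-x\|\le\sqrt h/2$ and $\|q'-q\|\le6\delta/\sqrt h$. The point $x'$ is interior to $\operatorname{dom}\psi$. Hence $(x',q'+F(x')-F(\xi))$ lies in the graph of the monotone operator $F+\partial f+(R+1)\partial d$, which does not depend on $\xi$.

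Let $W$ be the union of the products of each cube with its set $Q_\xi$. Then $W$ is uniformly bounded and lies within $C\sqrt h$ of that graph. Two points of a monotone graph satisfy $\|x-x'\|\le\|(x+q)-(x'+q')\|$. Thus, on $W$, the value of $x+q$ determines $x$ up to $C\sqrt h$. Fubini's theorem gives $\operatorname{vol}W\le Ch^{n/2}$, which is (3.4).

*Step 3: a long chain has many steep cuts.* We may assume that $t$ is large. Suppose that $\Gamma_h(p)>t$. By $(C_3)$, some cube contains a subchain of length at least $t/C'$. Given $\Lambda\ge1$, call an index $k$ of this subchain *steep* if $\langle\nu_k,x_k-x_j\rangle>\Lambda h$ for some $j$ in the subchain.

By $(C_1)$ and $(C_2)$, we have $\langle\nu_k,x_k-x_j\rangle\ge-2h$ for all $k,j$. Cut the slab of $(C_3)$ into $4R$ slabs of width $h/(2R)$. In each of them, project the points and the vectors $\nu_k$ orthogonally onto the hyperplane through $0$ parallel to the slab. This changes $\langle\nu_k,x_k-x_j\rangle$ by at most $h/(2R)$.

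After division by $3h$, Lemma 2.5 applies with $m=n-1$ to the indices that are not steep. There are therefore at most $C\Lambda^{(n-2)/2}$ of them. Choose $\Lambda=c_0t^{2/(n-2)}$ with a small constant $c_0>0$. Then at least $t/(2C')$ indices are steep.

*Step 4: steep cuts give disjoint sets near the boundary of $S_p$.* Let $x_k$ belong to the subchain, let $z\in\operatorname{dom}\psi$, and let $\nu\in\{0,\nu_k\}$. We have
$$\begin{aligned}
\langle p-u_k+\nu,z-x_k\rangle&\le(R+1)d(z),\\
\langle u_k-F(x_k),z-x_k\rangle&\le f(z)-f(x_k),\\
\langle F(x_k)-F(\xi),z-x_k\rangle&\le4Lh .
\end{aligned}$$
Adding these inequalities shows that $p$ and $p+\nu_k$ belong to $E_k:=\partial_\delta\psi(x_k)$.

Let $V_k:=\frac14V$, where $V$ is given by Lemma 2.4 at $x_k$. Since $x_k+V\subset\operatorname{dom}\psi$, we have $V_k\subset\sqrt hB$. Consequently
$$(x_k+V_k)\times E_k\subset S,\qquad\operatorname{vol}V_k\operatorname{vol}E_k\ge4^{-n}c_n\delta^n,\qquad|\langle\nu_k,v\rangle|\le\delta\ \ \forall v\in V_k. \tag{3.5}$$

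Because $(x_k,p+\nu_k)\in S$, the affine function
$$\phi_k(x):=6\delta+\langle\nu_k,x_k-x\rangle$$
is nonnegative on $S_p$. It is at most $7\delta$ on $x_k+V_k$. If $k$ is steep, its maximum on $S_p$ exceeds $\Lambda h$. For steep $k$, Proposition 2.3(i) thus gives
$$x_k+V_k\subset S(s)_p,\qquad s:=\frac{7\delta}{\Lambda h}\le Ct^{-2/(n-2)}. \tag{3.6}$$

Put $c:=h/(15R\delta)$, which is a constant smaller than $1/2$. We claim that the sets $x_k+cV_k$ are pairwise disjoint. Suppose that $x_k+cv=x_j+cv'$ with $k<j$, $v\in V_k$ and $v'\in V_j$. Put $e:=\langle\nu_k,x_k-x_j\rangle\ge h/R$. From $\phi_k(x_j+v')\ge0$ we get $\langle\nu_k,v'\rangle\le6\delta+e$. Hence
$$e=c\langle\nu_k,v'-v\rangle\le c(7\delta+e).$$
This gives $e\le14c\delta<h/R$, a contradiction.

*Step 5: conclusion.* By (3.5), (3.6) and disjointness, the cube selected in Step 3 satisfies
$$\int_{S(s)_p}\Phi\ge t\delta^n/C.$$
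For a fixed cube, Chebyshev's inequality, (2.1) and (3.3) bound the measure of the set of such $p$ by $Ct^{-2}s^\gamma\operatorname{vol}Q_\xi$. Summing with (3.4), we find
$$\operatorname{vol}\{\Gamma_h>t\}\le Ct^{-2-2\gamma/(n-2)}.$$
As $\gamma\to1$, the number $2+2\gamma/(n-2)$ tends to $1/\beta$. $\square$

Without $(H_1)$ we can still bound the first moment. The proof uses Macbeath regions, whose covering properties go back to [8, 1].

**Proposition 3.6.** *Under $(H_0)$ alone, $\int\Gamma_h(p)\,dp\le C$.*

**Proof.** Let $K:=\{x\mid\|x\|\le R+h,\ d(x)\le3h\}$. For $x\in X$, let $\|\cdot\|_x$ be the norm with unit ball $(K-x)\cap(x-K)$. Put
$$D_x:=\{v\mid\langle v,z-x\rangle\le h\ \ \forall z\in K\}\subset B,$$
so that $h\|z\|_x=\max_{v\in D_x}|\langle v,z\rangle|$. For $x'\ne x$ in $X$, write $x$ as a convex combination of $x'$ and the point $x-(x'-x)/\|x'-x\|_x$ of $K$. This shows that
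$$\|\cdot\|_x\le(1+\|x'-x\|_x)\,\|\cdot\|_{x'}. \tag{3.7}$$

Let $\rho(x,x'):=\max(\|x-x'\|_x,\|x-x'\|_{x'})$ and $c:=1/(13R)$. Choose a maximal family $\{\xi_i\}\subset X$ with $\rho(\xi_i,\xi_j)>c$ for $i\ne j$. It is finite, since $\rho(x,x')\le\|x-x'\|/h$. Let $P_i$ be the compact set of $p$ for which some $x$ with $\rho(x,\xi_i)\le c$ satisfies $(C_1)$.

In a chain we have $\nu_k/3\in D_{x_k}$, so $\|x_k-x_j\|_{x_k}\ge1/(3R)>4c$ for $j>k$. By (3.7), two points of a chain cannot both satisfy $\rho(\cdot,\xi_i)\le c$. Hence $\Gamma_h\le\sum_i1_{P_i}$.

By John's theorem, $v_i+J_i\subset D_{\xi_i}\subset v_i+nJ_i$. Since $0\in D_{\xi_i}$, also $D_{\xi_i}\subset2nJ_i$. The translates $P_i+v_i$ lie in a fixed ball, so it suffices to prove that they have bounded overlap.

Suppose that $p+v_i=p'+v_j$, where $p\in P_i$ and $p'\in P_j$ have witnesses $(x,u)$ and $(x',u')$ in $(C_1)$. For $w\in J_i$,
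$$\langle p-u+v_i+w,x'-x\rangle\le(3R+2)h,\qquad\langle p'-u'+v_j,x-x'\rangle\le(3R+2)h.$$
Adding and using the monotonicity of $T$ gives $\langle w,x'-x\rangle\le Ch$. Thus $\|x-x'\|_{\xi_i}\le C$, and symmetrically $\|x-x'\|_{\xi_j}\le C$.

By (3.7), the norms at $\xi_i$, $x$, $x'$ and $\xi_j$ are then equivalent with uniform constants. For fixed $i$, all such points $\xi_j$ therefore lie in a $\|\cdot\|_{\xi_i}$-ball of radius $C$ and are $1/C$-separated in that norm. Their number is bounded. $\square$

We can now prove the convergence theorem.

**Theorem 3.7.** *Let $n\ge3$ and assume $(H_0)$. For almost every $p$ for which $VIP(T-p,\Omega)$ is solvable, the solution $x^*$ is unique, and every deep run converges to $x^*$ with*
$$N(\varepsilon)=O(L_b(\varepsilon))\qquad(\varepsilon\to0)$$
*in each of the following cases:*

(a) *$b>1$;*

(b) *$b>\beta=(n-2)/(2n-2)$, and $(H_1)$ holds;*

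(c) *$b=0$, and $\Omega$ and the graph of $T$ are semialgebraic.*

*Under Slater's condition, these conclusions apply to every bounded infinite run of (OAS).*

**Proof.** Fix $R$ and a sufficiently large $j_0$. Put $\Sigma_J:=\sum_{j=j_0}^J\Gamma_{2^{-j}}$.

In case (a), take $a=1$. In case (b), take $a\ge1$ with $1/b<a<1/\beta$. Proposition 3.6, or Proposition 3.5 with an exponent between $a$ and $1/\beta$, gives $\|\Gamma_h\|_{L^a}\le C$. Hence $\|\Sigma_J\|_{L^a}\le CJ$, and
$$\operatorname{vol}\{\Sigma_{2^i}>2^ii^b\}\le Ci^{-ab}.$$
These bounds are summable. The Borel–Cantelli lemma and monotonicity in $J$ give
$$\Sigma_J(p)=O(J(\log J)^b)\quad\text{for almost every }p. \tag{3.8}$$

In case (c), Proposition 3.6 and Fatou's lemma show that $\liminf_j\Gamma_{2^{-j}}(p)<\infty$ for almost every $p$. Fix such a $p$. For some integer $l$, the set of $h>0$ admitting no $(p,h)$-chain of length $l$ accumulates at $0$. This set is semialgebraic by the Tarski–Seidenberg theorem, so it contains an interval $(0,h_0)$. Thus (3.8) holds with $b=0$.

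Discard the points that are not regular, and the exceptional sets for all integers $R$ and all admissible rational $b$. For any remaining $p$, Lemmas 3.2(ii) and 3.4 and (3.8) show that a deep run has $O(L_b(\varepsilon))$ iterates with $d(x^k)>\varepsilon^3$. By Lemma 3.2(iii), all other iterates are within $\varepsilon$ of $x^*$ when $\varepsilon$ is small. The last assertion follows from Remark 3.1. $\square$

**Remark 3.8.** The exceptional set depends only on $T$ and $\Omega$. It does not depend on $g$, on the initialization or on the choices made during the run. The theorem implies that the best of the first $k$ iterates has error at most $\exp(-ck/(\log k)^b)$ for some $c>0$ and all large $k$.

## 4 Sharpness of the exponent

**Theorem 4.1.** *Let $n\ge3$, and let $T$ be the constant operator $e_n$. There is a system (1.2) satisfying Slater's condition, with $VIP(T,\Omega)$ having a nonempty compact solution set, for which the following holds. For almost every $p$ with $\|p\|<1/2$, (OAS) with $\mu=1$ and without linearization has a bounded run in which every subproblem has a unique solution and*
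$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{L_\beta(\varepsilon)}=\infty.$$
*The same is true with $N(\varepsilon)$ replaced by the first index $k$ for which $d(x^k)\le\varepsilon$.*

**Proof.** Put $m=n-1$ and $Z=[-1,1]^m$. We take $\Omega$ to be the epigraph of $\varphi^*$, for a continuous convex function $\varphi$ on $Z$ constructed below. The function $\varphi^*$ is coercive and $\sqrt m$-Lipschitz.

For $p=(p',p_n)$, put $q:=p'/(1-p_n)\in\operatorname{int}Z$. The variational inequality amounts to minimizing $t-\langle q,z\rangle$ over the feasible points $(z,t)$. Null sets of $q$ correspond to null sets of $p$, so it suffices to treat almost every $q$.

Identify $(z,t)$ with the affine function $a(w)=\langle z,w\rangle-t$. The objective value of this point is $-a(q)$, and its violation is $\varphi^*(z)-t=\max_Z(a-\varphi)$.

*Step 1: the function $\varphi$.* Let $A=8m+1$ and $\alpha_i=2^{-A^i}$. Let $U_i$ be an $\alpha_i^3$-net of the unit sphere with at most $C\alpha_i^{-3m}$ points. Put $|v|_i:=\max_{\omega\in U_i}\langle\omega,v\rangle$, so that
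$$(1-\alpha_i^6)\|v\|\le|v|_i\le\|v\|.$$
Define
$$\varphi_i(w):=\|w\|^2+\max_{c\in Z\cap\alpha_i\mathbb Z^m}\Big\{\frac{\alpha_i}2|w-c|_i-\|w-c\|^2\Big\},\qquad\varphi:=\sum_{i\ge1}\alpha_i\varphi_i .$$
The quadratic terms cancel, so $\varphi_i$ is a maximum of at most $C\alpha_i^{-4m}$ affine functions. It is therefore affine on every ball that avoids a certain family of at most $C\alpha_i^{-8m}$ hyperplanes. The $\varphi_i$ are uniformly bounded and uniformly Lipschitz on $Z$.

*Step 2: almost every $q$ is close to infinitely many grid points.* The points of $Z$ within $\alpha_i$ of a hyperplane belonging to $\varphi_1,\dots,\varphi_{i-1}$ have measure at most $C\alpha_{i-1}$. So almost every $q$ avoids these sets for all large $i$.

For $i\ge2$, let $l_i:=\lfloor m^{-1}\log_2(i\log i)\rfloor$. Consider the event that each coordinate of $q/\alpha_i$ has fractional part below $2^{-l_i}$. For $q$ uniform in $Z$, these events depend on disjoint blocks of binary digits, so they are independent. Their probabilities are at least $1/(i\log i)$. Hence infinitely many of them occur almost surely.

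Fix $q\in\operatorname{int}Z$ with both properties and with irrational coordinates. Call $i$ a *stage* if its event occurs and $i$ is large enough for the estimates below. At a stage, put
$$\alpha=\alpha_i,\quad r=\alpha/4,\quad\rho=\alpha^2/2,\quad\tau=\alpha^7/64,\quad\eta=4\sqrt m\,2^{-l_i}<1/400.$$
There is a grid point $c$ with $0<\|q-c\|\le\eta r$, and $c+rB\subset Z$.

On $c+rB$, the convex function $\sum_{j<i}\alpha_j\varphi_j$ agrees with one of its affine minorants. Let $a_0$ be that minorant plus $\alpha(2\langle c,\cdot\rangle-\|c\|^2)$. On the same ball, the maximum defining $\varphi_i$ is attained at $c$, since its term is nonnegative and the others are negative. The net error and the tail $\sum_{j>i}\alpha_j\varphi_j$ are $O(\alpha^8)$. Therefore
$$\varphi(w)-a_0(w)\ge\rho\|w-c\|-\tau\qquad\forall w\in Z, \tag{4.1}$$
$$\varphi(w)-a_0(w)\le\rho\|w-c\|+\tau\qquad\forall w\in c+rB. \tag{4.2}$$
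Using the grid point nearest to $w$ in the definition of $\varphi_i$, we also get
$$\varphi(w)-a_0(w)\ge\alpha\big(\|w-c\|^2-m\alpha^2\big)-\tau\qquad\forall w\in Z. \tag{4.3}$$

*Step 3: the iterates of one stage.* Let $\omega_0=(q-c)/\|q-c\|$. For each $s\in[\alpha^2,\alpha]$ of the form $4^{-j}$, choose at least $\eta^{-(m-1)/2}/C$ unit vectors $\omega$, more than $5s$ apart, with
$$\frac{s}{2\sqrt\eta}<\|\omega-\omega_0\|<\frac s{\sqrt\eta}.$$
Since $\eta<1/400$, any two chosen pairs $(s,\omega)$ and $(s',\omega')$ satisfy $\|\omega-\omega'\|>5\max(s,s')$. To each pair associate
$$h:=\rho rs^2\in[8\tau,\alpha^5/8],\qquad a(w):=a_0(w)+h+(\rho+h/r)\langle\omega,w-c\rangle .$$
Since $\beta=(m-1)/(2m)$, the number of these functions is at least
$$(i\log i)^\beta\log(1/\alpha_i)/C. \tag{4.4}$$

We have $\rho\|q-c\|\,\|\omega-\omega_0\|^2/2\le h/2$. Thus (4.1) and (4.2) give
$$h/4\le a(q)-\varphi(q)\le2h. \tag{4.5}$$
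After a slight change of the vectors $\omega$, the values $a(q)$ are distinct.

Let $w_a=c+v$ maximize $a-\varphi$ on $Z$. By (4.2) at $c+r\omega$, the maximum is at least $2h-\tau$. By (4.1), it follows that $v\ne0$ and that $\hat v=v/\|v\|$ satisfies
$$\frac{\|v\|}{r}\Big(h-\frac{\rho r}2\|\hat v-\omega\|^2\Big)\ge h-2\tau\ge\frac{3h}4.$$
Hence $\|v\|\ge3r/4$ and $\|\hat v-\omega\|\le\sqrt2\,s$. If $a'$ is another function of the stage, then $\|\hat v-\omega'\|\ge3s'$, and (4.1) yields
$$a'(w_a)-\varphi(w_a)\le h'+\tau+\frac{\|v\|}r\Big(h'-\frac92h'\Big)<0. \tag{4.6}$$

Finally, $\|w_a-q\|\ge\alpha/8$, while (4.3) gives
$$a(w)<\varphi(w)\quad\text{whenever }w\in Z\text{ and }\|w-q\|\ge(m+3)\alpha. \tag{4.7}$$

*Step 4: joining the stages.* List the functions of all stages as $a_k=\langle z_k,\cdot\rangle-t_k$, $k\ge1$, with $a_k(q)$ strictly decreasing. By (4.5), this lists the stages one after another. The points $x^k:=(z_k,t_k)$ are bounded by a constant $C_0$ independent of $q$. We take $C_0\ge|\varphi(0)|$.

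Put $w_k:=w_{a_k}$, and let $w_0$ be a vertex of $Z$ with $\|w_0-q\|\ge1$. Use (4.6) within a stage, and (4.7) for $w_0$ and between stages. Together with (4.5), this gives
$$a_j(q)>\varphi(q),\qquad a_j(w_k)\le\varphi(w_k)\qquad\forall j>k\ge0. \tag{4.8}$$

*Step 5: realization by (OAS).* Let $Y$ consist of the tuples $y=(w,\bar q,\bar z,\bar t,\lambda)$ with $w,\bar q\in Z$, $\|(\bar z,\bar t)\|\le C_0$ and $0\le\lambda\le1$, such that
$$\zeta_y(z):=\bar t+\langle\bar q,z-\bar z\rangle+\lambda\|z-\bar z\|\le\varphi^*(z)\qquad\forall z .$$
Define
$$g((z,t),y):=\max\{\langle w,z\rangle-\varphi(w),\ \zeta_y(z)\}-t.$$
The set $Y$ is compact, and $g$ is continuous, and convex in $(z,t)$. Neither depends on $q$. Since $Y$ contains $(w,0,0,-\varphi(0),0)$ for every $w\in Z$, we have $G(z,t)=\varphi^*(z)-t$. So this system defines $\Omega$ and satisfies Slater's condition.

For $k\ge1$, let $y^k:=(w_{k-1},q,z_k,t_k,\lambda_k)$. Choose $\lambda_k\in(0,1]$ so small that $q+\lambda_kB\subset Z$, that $a_k\ge\varphi$ on this ball, and that
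$$2C_0\lambda_k\le a_k(q)-a_{k+1}(q).$$
Then $y^k\in Y$, because
$$\zeta_{y^k}(z)=\max_{w\in q+\lambda_kB}\{\langle w,z\rangle-a_k(w)\}\le\varphi^*(z).$$
For $j\ge k$,
$$\zeta_{y^k}(z_j)-t_j=a_j(q)-a_k(q)+\lambda_k\|z_j-z_k\|\le0.$$
With (4.8), this shows that $x^k$ satisfies the constraints indexed by $y^1,\dots,y^k$. It is the unique minimizer of $t-\langle q,z\rangle$ on the epigraph of $\zeta_{y^k}$, so it is the unique solution of the $k$-th subproblem. Moreover,
$$g(x^k,y^{k+1})=a_k(w_k)-\varphi(w_k)=G(x^k)>0.$$
Thus $\{x^k\}$ is a bounded run of (OAS) with $Y^1=\{y^1\}$ and $\mu=1$.

Every iterate up to the end of stage $i$ has violation at least $\alpha_i^7/8$, and therefore has distance greater than $\varepsilon_i:=\alpha_i^8$ from $\Omega$. Since $\log\log(1/\varepsilon_i)\le Ci$, (4.4) shows that there are at least $(\log i)^\beta L_\beta(\varepsilon_i)/C$ such iterates. Letting $i$ run through the stages proves both assertions. $\square$

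## 5 Concluding remarks

Theorems 3.7 and 4.1 identify $(n-2)/(2n-2)$ as the exact exponent for problems satisfying $(H_0)$ and $(H_1)$. They also show that the threshold $1/\beta$ in Proposition 3.5 cannot be raised. The upper bounds need neither paramonotonicity nor a bounded feasible set, and they allow linearized constraints.

The results bear on the concern, raised in [5], that the subproblems keep growing. In the setting of Theorem 3.7, the number of constraints added before accuracy $\varepsilon$ is first reached is almost proportional to $\log(1/\varepsilon)$.

These statements have limits. They are asymptotic, their constants depend on $p$, on $\theta$ and on the problem, and they make no claim about a prescribed value such as $p=0$. The slow runs of Section 4 use nonlinear constraints, and their initialization and their choice among the maximizers in Step 2 of (OAS) depend on $p$. A smaller correction factor may therefore suffice when every cut is linear. Finally, for arbitrary maximal monotone operators we have only located the exponent in $[\beta,1]$, and we do not know whether it equals $\beta$.
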